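\documentclass{amsart}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Approximation of dynamical systems by cyclic RNNs]
{A short construction of recurrent neural networks approximating discrete dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Nakayama and Yoneda on the approximation of a recurrent time series by an explicit recurrent neural network.
Our network is a cyclic shift which replays one segment of the past, and it has $K$ neurons where the theorem allows $K^L$.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we simplify the proof of a theorem of Nakayama--Yoneda \cite[Theorem 1]{NY}, by which the future of a recurrent orbit is approximated by a recurrent neural network (RNN) built explicitly from its past.
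Their proof, the only one known to us, rounds the orbit to a generic grid, compiles a dictionary of the resulting words, controls the accumulation of rounding errors, and inverts a matrix which is shown to be regular for a generic activation function.
None of these steps is needed.
The asserted error bound exceeds the diameter of the range after $K$ steps, so only $K$ values have to be predicted, and these can be copied from a single close return in the past.

The ingredients are classical.
Forecasting from a close return is Lorenz's method of analogues \cite{Lo} (see also Cecconi--Cencini--Falcioni--Vulpiani \cite{CCFV}).
Representing the states of a finite machine by individual neurons goes back at least to Minsky \cite{M}, and cyclic weight matrices are the simple cycle reservoirs of Rodan--Ti\v{n}o \cite{RT}.
That growing error bounds are informative only for a finite time is also familiar (for RNNs, see \cite{AABV}).
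Our contribution is the observation that these ideas together yield the whole theorem.

We first recall the setting of \cite{NY}.
Fix $L\in\mathbb{Z}_{\geq1}$, and let $\Phi:[-1,1]^L\to[-1,1]^L$ be a dynamical system in a delay coordinate, that is, a map of the form
\begin{equation}\label{delay}
\Phi(w)=(\phi(w),w_1,\ldots,w_{L-1})^T.
\end{equation}
We write its Lipschitz constant for the Euclidean norm as $e^\lambda$; in \cite{NY}, $\lambda$ is called the maximum Lyapunov exponent.
A time series $y:\mathbb{Z}\to[-1,1]$ is \emph{generated by} $\Phi$ if the vectors $Y_t:=(y(t),\ldots,y(t-L+1))^T$ obey $Y_{t+1}=\Phi(Y_t)$ for all $t\in\mathbb{Z}$.
It has \emph{recursivity} if, for each $\epsilon>0$, the inequality $|Y_s-Y_0|<\epsilon$ holds for infinitely many negative integers $s$.

An RNN with $N$ neurons consists of an activation function $h:\mathbb{R}\to[-1,1]$, applied to vectors entrywise, and weights $W\in\mathbb{R}^{N\times N}$, $W^{in}\in\mathbb{R}^{N\times1}$, $W^{out}\in\mathbb{R}^{1\times N}$.
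From $r(0)\in\mathbb{R}^N$ and $\hat y(0)\in[-1,1]$ it produces
\begin{equation}\label{RNN}
r(t+1):=h\bigl(Wr(t)+W^{in}\hat y(t)\bigr),\qquad
\hat y(t+1):=W^{out}r(t+1)\qquad(t\geq0).
\end{equation}
We prove the following.

\begin{theorem}\label{main}
Suppose that $0\leq\lambda<\infty$, and that $y$ is generated by $\Phi$ and has recursivity.
Let $K\in\mathbb{Z}_{\geq1}$ and $C\geq1$, and let $h:\mathbb{R}\to[-1,1]$ satisfy $h(0)=0\neq h(1)$ (for example, $h=\tanh$).
Then there is an RNN with activation function $h$ and $N=K\leq K^L$ neurons, whose weights and initial values $r(0)$, $\hat y(0)$ are given explicitly in terms of $y(t)$ $(t\leq0)$, such that
\begin{equation}\label{ineq}
|\hat y(t)-y(t)|\leq(2t+1)e^{\lambda t}\frac{\sqrt L\,C}{K}\quad\text{for all}\quad t\geq0.
\end{equation}
\end{theorem}

This contains \cite[Theorem 1]{NY}, which asserts \eqref{ineq} for large $K$ and $C$ slightly above $1$, with some $h$ and some $N\leq K^L$.

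\section{Proof of main theorem}

Put $N:=K$.
By recursivity there is an integer $s\leq-N$ with $|Y_s-Y_0|<1/K$; we take the largest one.
Applying $\Phi$ repeatedly, we get
\begin{equation}\label{analogue}
|y(s+t)-y(t)|\leq|Y_{s+t}-Y_t|\leq\frac{e^{\lambda t}}{K}\quad\text{for}\quad t\geq0.
\end{equation}

Next we write down the network.
Let $\bm e_0,\ldots,\bm e_{N-1}$ be the standard basis of $\mathbb{R}^N$, with indices read modulo $N$, and set
\begin{gather*}
W:=\frac{(\bm e_1,\ldots,\bm e_{N-1},\bm e_0)}{h(1)},\qquad
W^{out}:=\frac{(y(s),y(s+1),\ldots,y(s+N-1))}{h(1)},\\
W^{in}:=0,\qquad r(0):=h(1)\bm e_0,\qquad \hat y(0):=y(s).
\end{gather*}
Only past values of $y$ occur here, because $s+N-1<0$.
If $r(t)=h(1)\bm e_t$, then $r(t+1)=h(\bm e_{t+1})=h(1)\bm e_{t+1}$ by \eqref{RNN} and $h(0)=0$.
Hence $r(t)=h(1)\bm e_t$ for all $t\geq0$, and
\begin{equation}\label{replay}
\hat y(t)=y\bigl(s+(t\bmod N)\bigr)\in[-1,1].
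\end{equation}

For $0\leq t<K$, \eqref{analogue} and \eqref{replay} give $|\hat y(t)-y(t)|\leq e^{\lambda t}/K$.
For $t\geq K$, we have $|\hat y(t)-y(t)|\leq2<(2t+1)/K$.
Since $\lambda\geq0$ and $\sqrt L\,C\geq1$, \eqref{ineq} holds in both cases.
\qed

\medskip

The proof is now complete. The remarks below give some refinements and compare the construction with that of \cite{NY}.

\begin{remark}[The factor $2t+1$ can be removed]\label{sharp}
We did not use $N=K$ in deriving \eqref{analogue} and \eqref{replay}.
If $\lambda>0$, take instead $N:=\lceil\lambda^{-1}\log(2K)\rceil$, the usual predictability time (see \cite[Section II]{CCFV}).
Then $2\leq e^{\lambda t}/K$ for $t\geq N$, so logarithmically many neurons achieve
\begin{equation*}
|\hat y(t)-y(t)|\leq\frac{e^{\lambda t}}{K}\quad\text{for all}\quad t\geq0.
\end{equation*}
(For eventually periodic approximations built from the \emph{future} of the orbit, a bounded factor in place of $2t+1$ appears in \cite[Theorem 1]{NY0}.)

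If $\lambda=0$, then \eqref{delay} forces $|\phi(w)-\phi(w')|\leq|w_L-w'_L|$.
Thus $y(t+L)=g(y(t))$ for all $t\in\mathbb{Z}$, where $g$ is a $1$-Lipschitz self-map of $[-1,1]$.
All values of $y$ therefore lie in the compact interval $\bigcap_{n}g^n([-1,1])$, which $g$ maps onto itself.
A $1$-Lipschitz map of a compact interval onto itself is the identity or the reflection.
So $y(t+2L)=y(t)$, and the choice $N=2L$, $s=-2L$ gives $\hat y(t)=y(t)$ for all $t\geq0$.
\end{remark}

\begin{remark}[Every nonconstant activation function works]\label{activation}
The proof in \cite{NY} applies to almost all $h$, in a suitable sense. A change of basis extends ours to all nonconstant $h$.
Choose $a,b\in\mathbb{R}$ with $h(b)\notin\{0,h(a)\}$.
For $0\leq n<N$, let $u_n\in\mathbb{R}^N$ have the entry $b$ in positions $0,\ldots,n$ and $a$ elsewhere, and put $x_n:=h(u_n)$.
The $x_n$ form a basis, since $x_0$ has the nonzero entry $h(b)$ in position $0$, and $x_n-x_{n-1}=(h(b)-h(a))\bm e_n$ for $n\geq1$.
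Given a self-map $f$ of $\{0,\ldots,N-1\}$ and numbers $v_n\in[-1,1]$, we may thus define
\begin{equation*}
Wx_n:=u_{f(n)},\qquad W^{in}:=0,\qquad W^{out}x_n:=v_n.
\end{equation*}
From $r(0)=x_n$ and $\hat y(0)=v_n$, this RNN produces $r(t)=x_{f^t(n)}$ and $\hat y(t)=v_{f^t(n)}$.
Taking $f(n)=(n+1)\bmod N$ and $v_n=y(s+n)$, and starting at $n=0$, we recover \eqref{replay}.
Moreover, as $\hat y(t)=W^{out}r(t)$ for all $t\geq0$, any other $W^{in}$ gives the same output once $W$ is replaced by $W-W^{in}W^{out}$.
\end{remark}

\begin{remark}[One network for all starting times]\label{restart}
Theorem \ref{main}, like \cite[Theorem 1]{NY}, concerns the forecast from time $0$.
With up to $K^L$ neurons, the same weights can serve for every starting time.
For this we combine Remark \ref{activation} with the dictionary idea and the error recursion of \cite{NY}.

Divide $[-1,1]^L$ into $K^L$ closed cubes of side $2/K$, and put $\delta:=\sqrt L/K$.
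Let $Q_0,\ldots,Q_{N-1}$ be the cubes visited at negative times, with centers $c_n$, and choose $s_n<0$ with $Y_{s_n}\in Q_n$.
By recursivity and the continuity of $\Phi$, every $Y_\tau$ $(\tau\in\mathbb{Z})$ lies in the closure of $\{Y_t\}_{t<0}$, hence in some $Q_n$.
Choose $f(n)$ with $Y_{s_n+1}\in Q_{f(n)}$, and let $v_n$ be the first coordinate of $c_n$.

Suppose that $Y_\tau\in Q_n$, and put $d_t:=|c_{f^t(n)}-Y_{\tau+t}|$, so that $d_0\leq\delta$.
With $m=f^t(n)$, we have
\begin{equation*}
d_{t+1}\leq\delta+|\Phi(Y_{s_m})-\Phi(Y_{\tau+t})|\leq\delta+e^\lambda(\delta+d_t)\leq e^\lambda(d_t+2\delta).
\end{equation*}
By induction, the RNN of Remark \ref{activation} started at $n$ satisfies
$|\hat y(t)-y(\tau+t)|\leq d_t\leq(2t+1)e^{\lambda t}\delta$ for all $t\geq0$.
\end{remark}

\begin{remark}
The matrix $W$ constructed in \cite{NY} has rank at most $L-1$, a property which is not part of the theorem there. Our cyclic $W$ has full rank, but only $N$ nonzero entries, and it does not depend on $y$.
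Neither proof bounds how far into the past one has to look, since recursivity comes with no rate.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AABV}
T. J. Abbajee, K. D. Anderson, M. Bhamjee and M. V. Visaya,
\emph{Error bounds and periodic-point approximation in autonomous echo state networks},
arXiv:2611.35155.

\bibitem{CCFV}
F. Cecconi, M. Cencini, M. Falcioni and A. Vulpiani,
\emph{The prediction of future from the past: an old problem from a modern perspective},
arXiv:1210.6758.

\bibitem{Lo}
E. N. Lorenz,
\emph{Atmospheric predictability as revealed by naturally occurring analogues},
J. Atmos. Sci., {\bf 26} (1969) 636--646.

\bibitem{M}
M. L. Minsky,
\emph{Computation: Finite and Infinite Machines},
Prentice-Hall, Englewood Cliffs, 1967.

\bibitem{NY}
C. Nakayama and T. Yoneda,
\emph{Explicit construction of recurrent neural networks effectively approximating discrete dynamical systems},
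arXiv:2409.19278.

\bibitem{NY0}
C. Nakayama and T. Yoneda,
\emph{Universality of almost periodic orbits in certain composite functions},
arXiv:2310.00290.

\bibitem{RT}
A. Rodan and P. Ti\v{n}o,
\emph{Minimum complexity echo state network},
IEEE Trans. Neural Netw., {\bf 22} (2011) 131--144.

\end{thebibliography}
\end{document}
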